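# The Sparsity Limit of Compressive Sensing with Randomly Missing Samples in the Hermite Transform Basis

Claude

*Autonomous unpublished manuscript*

*Abstract*—A signal of length $M$ is sparse in the discrete Hermite transform domain, and a uniformly random set of $M_A\ge\sqrt M$ of its samples is available. We determine, up to powers of $\log M$, the largest $K$ for which $\ell_1$ minimization reconstructs every $K$-sparse signal with high probability. For $M_A\le M/2$ it is given by $M_A\approx\sqrt{KM}+K^{5/2}M^{1/6}$. If only $1\le M_Q\le M/2$ samples are missing, it is $K\approx M/M_Q^{2/3}$. Beyond this limit, $\ell_1$ minimization fails for some noise-free signal, and no algorithm has bounded worst-case noise amplification. The limit is found for the tensor-product transform in every fixed dimension. The proof identifies a critical sampling density, which is sufficient in every fixed dimension and, for independent sampling in one dimension, locally necessary away from the outermost nodes.

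## I. INTRODUCTION

Hermite expansions are used to represent pulse-like signals, such as QRS complexes, and functions of Gaussian random parameters. Brajović, Orović, Daković and Stanković [1] studied such expansions when the signal is sampled at the zeros of a Hermite polynomial and the samples are missing at random. They modelled the resulting disturbance of the coefficients and derived a threshold for detecting the components of a given signal. Their work leads to the question considered here: how many components can a signal have if its reconstruction is to be guaranteed, whatever their orders and amplitudes?

For the Fourier transform, the answer is the number $M_A$ of available samples, up to logarithms [2]. For the Hermite transform, the best result known to us is due to Guo, Narayan, Zhou and Chen [3]. On a $d$-dimensional grid of $N=M^d$ nodes, they proved that $KN^{2/3}$ random samples suffice, up to logarithms, and described this rate as essentially sharp for their method of analysis. The exponent $2/3$ also appears for sampling from the equilibrium measure [4], and other densities have been designed to reduce the coherence [5]. The obstacle is the peak that every Hermite function has at its turning point. The same obstacle is known for spherical harmonics [6]. Recent results on subsampled unitary matrices [7], [8] concern supports or signals chosen independently of the samples, and do not give a guarantee for all sparse signals.

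We answer the question up to logarithmic factors. In one dimension there are three regimes.

| Available samples | Sparsity limit | Obstruction |
|---|---|---|
| $M^{1/2}\le M_A\le M^{7/12}$ | $M_A^2/M$ | a pulse in a gap near the origin |
| $M^{7/12}\le M_A\le M/2$ | $M_A^{2/5}M^{-1/15}$ | a wave packet near the edge, whose samples are cancelled by turning-point peaks |
| $M/2\le M_A<M$ | $M(M-M_A)^{-2/3}$ | a single missing sample near the edge |

In dimension $d$, the first two regimes alternate $d$ times. The limit exceeds the sparsity allowed by [3] by a factor of at least $(N/M_A)^{1/3}$, up to logarithms.

The restricted isometry property of the sampling matrix can fail far below this limit, so we prove only a one-sided estimate and treat the peaks separately. One-sided estimates, and the observation that spiky columns can defeat $\ell_1$ minimization, go back to work on heavy-tailed random matrices [9], [10]. Our chaining lemma adapts the argument of [2].

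Section II gives the background and the main theorem. Section III constructs signals that cannot be reconstructed, and Section IV proves the matching guarantee. Examples and conclusions follow in Sections V and VI.

## II. THEORETICAL BACKGROUND

Throughout, $d$ is fixed, $M$ is large and $L=\log M$. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $d$. *With high probability* means with probability tending to one as $M\to\infty$. A quantity is *negligible* if it is $O(M^{-\alpha})$ for every fixed $\alpha$. Both notions are uniform in the remaining parameters.

### A. Discrete Hermite transform

The orthonormal Hermite functions satisfy
$$\mathcal H\psi_p=E_p\psi_p,\qquad \mathcal H=-\frac{d^2}{dt^2}+t^2,\qquad E_p=2p+1 .$$
A signal is identified with its coefficient sequence, and $\|\cdot\|_1$, $\|\cdot\|_2$ refer to that sequence. Let $t_1<\dots<t_M$ be the zeros of $\psi_M$. By Gauss–Hermite quadrature, the matrix
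$$U_{mp}=\sqrt{\lambda_m}\,\psi_p(t_m),\qquad \lambda_m=\frac1{M\psi_{M-1}(t_m)^2},\qquad 0\le p<M,$$
is orthogonal.

Put $R=\sqrt{2M+1}$, $\Delta(t)=R^2-t^2$ and $n_m=\min\{m,M+1-m\}$. The classical estimates of the zeros [11, §§6.31–6.32] and weights [12] give
$$\Delta(t_m)\asymp M^{1/3}n_m^{2/3},\qquad \lambda_m\asymp|t_{m\pm1}-t_m|\asymp\Delta(t_m)^{-1/2}.\tag{1}$$
Consequently, for every interval $I$,
$$\sum_{t_m\in I}\lambda_m\le C|I|+\max_{t_m\in I}\lambda_m\le C\big(|I|+M^{-1/6}\big).\tag{2}$$

We measure the distance from the origin, the closeness to the edge and the closeness to a turning point by
$$X(t)=1+|t|,\qquad \theta(t)=\frac{R}{\sqrt{\Delta(t)}},\qquad z_p(t)=\frac{X(t)}{\big(X(t)^{2/3}+|t^2-E_p|\big)^{1/2}} .$$
Their values at $t_m$ are written $X_m,\theta_m,z_{mp}$. The standard bounds for Hermite functions [13], [14] read
$$\psi_p(t)^2\le C\,\frac{z_p(t)}{X(t)},\qquad\text{and}\qquad |\psi_p(t)|\le Ce^{-c(t^2-E_p)^{3/2}/|t|}\ \text{ if }t^2\ge E_p.\tag{3}$$
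In particular $|\psi_p|\le C$, so a signal with negligible $\ell_1$ norm has negligible values.

In dimension $d$, the transform is the $d$-fold tensor power of $U$, again denoted by $U$. Its size is $N=M^d$, and $m,p$ are multi-indices. The quantities $\lambda_m,n_m,X_m,\theta_m,z_{mp}$ are the products of their one-dimensional values. Thus
$$U_{mp}^2\le C\,\frac{\lambda_mz_{mp}}{X_m},\qquad z_{mp}\le X_m^{2/3},\qquad \lambda_m\asymp\frac{\theta_m}{\sqrt N}.\tag{4}$$

A fourth moment of the sampled Hermite functions appears in the variance formula of [1]. We need the following weighted versions.

**Lemma 1.** *For all $p$ and $m$,*
$$\sum_{m}\frac{\lambda_m\,(z_{mp}^2+\theta_m^2)}{X_m}\le CL^d,\qquad \sum_{p}z_{mp}^2\le CL^dX_m^2 .\tag{5}$$

*Proof.* Each of the three sums factorizes, so let $d=1$. Between adjacent nodes, $t^2$ changes by at most $CXM^{-1/6}\le CX^{2/3}$. Hence $z_p^2/X$ changes by a bounded factor, and (1) gives
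$$\sum_m\frac{\lambda_mz_{mp}^2}{X_m}\le C\int_0^R\frac{(1+t)\,dt}{1+|t^2-E_p|}\le CL .$$
In the sum of $\lambda_m\theta_m^2/X_m$, the nodes with $|t_m|\le R/2$ contribute at most $C\int_0^R dt/X\le CL$. Every other node contributes at most $C/n_m$, by (1). Finally, $\sum_{p<M}(1+|t_m^2-E_p|)^{-1}\le CL$. ∎

### B. Compressive sensing and Hermite transform

Let $\Omega$ be the set of available nodes, with $M_A=|\Omega|$ and $M_Q=N-M_A$. Let $U_\Omega$ consist of the corresponding rows of $U$, and put $A=\sqrt{N/M_A}\,U_\Omega$. Given data $\mathbf y$ with $\|\mathbf y-A\mathbf c\|_2\le\varepsilon$, the reconstruction $\hat{\mathbf c}$ is any solution of
$$\min\|\mathbf c'\|_1\quad\text{subject to}\quad\|\mathbf y-A\mathbf c'\|_2\le\varepsilon.\tag{6}$$
A vector is $K$-sparse if it has at most $K$ nonzero entries. We write $\sigma_K(\mathbf c)$ for the $\ell_1$ distance from $\mathbf c$ to the $K$-sparse vectors.

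**Theorem 1.** *Let $\Omega$ be a uniformly random set of $M_A$ nodes, where $\sqrt N\le M_A<N$. Write*
$$M_A=\sqrt N\,M^{j/2}s,\qquad j\in\{0,\dots,d-1\},\quad 1\le s<\sqrt M,$$
*and define*
$$K^*=\Big(\frac N{M_Q}\Big)^{2/3}M^{j/3}\min\big\{s^2,\ s^{2/5}M^{2/15}\big\}.\tag{7}$$
*With high probability, both of the following hold.*

*(a) For every integer $1\le K\le K^*/L^{2d+10}$, every $\mathbf c\in\mathbb R^N$ and all data as above,*
$$\|\hat{\mathbf c}-\mathbf c\|_2\le C\Big(\frac{\sigma_K(\mathbf c)}{\sqrt K}+\varepsilon\Big).\tag{8}$$
*In particular, all $K$-sparse signals are reconstructed exactly from noise-free samples.*

*(b) Some $K^*L^{4d+10}$-sparse vector is not a solution of (6) for its own noise-free data. Moreover, some $K^*L^{4d+10}$-sparse vector satisfies $\|\mathbf c\|_2=1$ and $\|A\mathbf c\|_2\le1/L$.*

The last vector cannot be distinguished from zero at noise level $1/L$. Therefore no algorithm satisfies (8) at that sparsity.

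Both parts are derived from one sampling profile. For a real parameter $G\ge1$, let
$$\pi_G(m)=\frac{\min\{\theta_m,G\}}{\sqrt N}\,\rho_G(m),\qquad \rho_G(m)=\min\big\{G^{1/2},\ G^{3/2}X_m^{-2/3}\big\}.\tag{9}$$
Here $\rho_G$ plays the role of the critical number of samples per unit volume at sparsity $G$, and $\pi_G(m)$ is the corresponding probability of keeping node $m$. By (4), $\pi_G(m)\le C\lambda_m\rho_G(m)$.

## III. ANALYSIS OF MISSING SAMPLES

We use the following failure criterion. Suppose that $f,r\in\mathbb R^N$ satisfy
$$\|f\|_2=1,\qquad \|r\|_1\le\|f\|_1/L,\qquad U_\Omega(f-r)\ \text{is negligible}.\tag{10}$$
The rows of $U_\Omega$ are orthonormal. Hence $h=(I-U_\Omega^TU_\Omega)(f-r)$ lies in the kernel of $U_\Omega$ and differs negligibly from $f-r$. With $S=\operatorname{supp}f$, we get $\|h_{S^c}\|_1<\|h_S\|_1$. The vectors $h_S$ and $-h_{S^c}$ have the same samples, so $h_S$ is not reconstructed by (6) with $\varepsilon=0$.

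### A. Localized sparse signals

Let $d=1$. We need three kinds of localized signals.

The first is a row of $U$, regarded as a coefficient vector. Row $m$ gives a signal vanishing at all nodes except $t_m$. By (3), its entries with $E_p<t_m^2-LM^{1/3}$ are negligible. The number of remaining entries is at most
$$CM^{1/3}\big(n_m^{2/3}+L\big).\tag{11}$$

The second is the Gaussian pulse $g_{x,a}(t)=\exp(-(t-x)^2/2a^2)$.

**Lemma 2.** *Let $|x|\le R$, $1/R\le a\le1$ and $W=a^{-2}+a|x|$. The coefficients of $g_{x,a}$ with $|E_p-x^2|>L^2W$ have negligible $\ell_1$ norm.*

*Proof.* In the variable $u=(t-x)/a$,
$$\mathcal H-x^2=-a^{-2}\partial_u^2+2axu+a^2u^2 .$$
On the span of $\psi_0(u),\dots,\psi_{2\ell}(u)$, this operator has norm at most $C\ell W$ and raises the order by at most two. Hence $\|(\mathcal H-x^2)^\ell g_{x,a}\|_2\le(C\ell W)^\ell\|g_{x,a}\|_2$, and
$$|\langle g_{x,a},\psi_p\rangle|\le\Big(\frac{C\ell W}{|E_p-x^2|}\Big)^{\ell}\|g_{x,a}\|_2 .$$
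For $\ell=\lceil L\rceil$, the sum over the stated orders is at most $CL^2W(C/L)^\ell$, which is negligible. ∎

The third is a wave packet at a turning point.

**Lemma 3.** *Let $L^4\le k\le x^{2/3}$ with $0<x\le R$. There is a unit-norm signal with at most $Lk+1$ components, all satisfying $E_p\le x^2+6L^2x^{2/3}$, whose values are negligible outside*
$$I=\{t:|t-x|\le5L^2x/k^2\}.$$

*Proof.* Put $a=x^{-1/3}$ and $g=g_{x,a}$, so that $W=2x^{2/3}$. For real $E$, let
$$F_E=e^{-(\mathcal H-E)^2/2k^2}g=\frac k{\sqrt{2\pi}}\int e^{-k^2\tau^2/2}e^{i\tau E}e^{-i\tau\mathcal H}g\,d\tau .$$
We have $\int\|F_E\|_2^2\,dE=\sqrt\pi\,k\|g\|_2^2$. By Lemma 2, the range $|E-x^2|>2L^2W$ contributes negligibly. Thus $\|F_E\|_2^2\ge1/M$ for some $E$ with $|E-x^2|\le2L^2W$.

The evolution of a Gaussian under the harmonic oscillator is explicit (Mehler's formula):
$$|e^{-i\tau\mathcal H}g(t)|=\sqrt{\frac a{a_\tau}}\exp\Big(-\frac{(t-x\cos2\tau)^2}{2a_\tau^2}\Big),\qquad a_\tau^2=a^2\cos^22\tau+a^{-2}\sin^22\tau .$$
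Since $a_\tau\ge a$, the range $|\tau|>L/k$ contributes negligibly to $F_E(t)$. For $|\tau|\le L/k$,
$$|x\cos2\tau-x|\le2L^2x/k^2,\qquad a_\tau\le a+\frac{2L}{ak}\le3Lx/k^2 .$$
So $|e^{-i\tau\mathcal H}g|\le e^{-L^2/2}$ outside $I$. It remains to discard the coefficients of $F_E$ with $|E_p-E|>Lk$, whose $\ell_1$ norm is negligible, and to normalize. ∎

### B. One-dimensional signal case

Sampling below the profile (9) on one short window already prevents reconstruction, whatever is done elsewhere.

**Theorem 2.** *Let $d=1$, $G\ge1$, $x\ge0$ and $\Delta(x)\ge M/G^2+GL^7$. Suppose that a random set $\Omega$ satisfies*
$$\mathbb P(m\in\Omega)\le\pi_G(m),\qquad \mathbb P(m,m'\in\Omega)\le\pi_G(m)\pi_G(m')$$
*for all distinct nodes in the window $|t-x|\le G^{-1/2}+x/G^2$. Then, with high probability, (10) holds with a $GL^7$-sparse $f$, and so some $GL^7$-sparse signal is not reconstructed. In addition,*
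$$\|r\|_1\le\sqrt G/L,\qquad\|r\|_2\le1/L,\qquad E_p\le R^2-\Delta(x)/2\ \text{ on }\operatorname{supp}r.\tag{12}$$
*If $x=0$, one can take $r=0$.*

*Proof.* Put $k=GL^4$.

*1) The case $x<k^{3/2}$.* Take $a=k^{-1/2}$, so that $W\le2k$. Let $f$ be the pulse $g_{x,a}$, truncated as in Lemma 2 and normalized. It has $O(GL^6)$ components. Their orders are below $M$ because $\Delta(x)\ge GL^7$.

The values of $f$ are negligible outside $I=\{|t-x|\le La\}$, and $I$ lies in the window. On $I$ we have $\Delta(t)\ge\Delta(x)-2Lk-1\ge k$, so $\lambda_m\le Ca$. By (2), the expected number of available nodes in $I$ is at most $C\sqrt G\,La=C/L$. If there is none, (10) holds with $r=0$.

*2) The case $x\ge k^{3/2}$.* Take $f$ and $I$ from Lemma 3. Now $I$ may contain many available nodes, and we cancel $f$ at each of them. Put
$$a=x^{-1/3},\qquad \rho=G^{3/2}x^{-2/3},\qquad r=\sum_{m\in\Omega,\ t_m\in I}f(t_m)\,\tilde g_m,$$
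where $\tilde g_m$ is the pulse $g_{t_m,a}$, truncated as in Lemma 2. It has $O(L^2x^{2/3})$ components and squared norm $O(a)$, so $\|\tilde g_m\|_1\le CLx^{1/6}$.

All components of $f$ and $r$ satisfy
$$E_p-x^2\le CL^2M^{1/3}+CM/(G^2L^6).$$
The hypothesis gives $\Delta(x)\ge(M/G^2)^{1/3}(GL^7)^{2/3}=M^{1/3}L^{14/3}$. The right side is therefore less than $\Delta(x)/2$. This proves the last part of (12), and shows that all orders are below $M$.

Since $a\le x/k^2$, the $La$-neighbourhood of $I$ lies in the window, and $\pi_G(m)\le C\rho\lambda_m$ there. Also $M^{-1/6}\le Ca$. By (2), the expected number of pairs of available nodes at distance at most $La$, with one of them in $I$, is at most
$$C\rho^2|I|La\le CL^3G^3k^{-2}x^{-2/3}\le CL^3(G/k)^3=CL^{-9}.$$
Assume that there is no such pair. Each $\tilde g_m$ is then negligible at the other available nodes, and equals one at $t_m$ up to a negligible error. Thus $U_\Omega(f-r)$ is negligible.

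To bound $r$, use $\sum_m\lambda_mf(t_m)^2=1$ and the Cauchy–Schwarz inequality:
$$\mathbb E\|r\|_1\le CLx^{1/6}\rho\,|I|^{1/2}\le CL^2G^{3/2}/k=C\sqrt G/L^2 .$$
Pulses separated by $La$ have negligible inner products. Hence $\|r\|_2^2\le Ca\sum_{m\in\Omega,\,t_m\in I}f(t_m)^2$, and the right side has expectation at most $Ca\rho\le CL^{-6}$. Markov's inequality gives (12).

Finally, by (4), (5) and the Cauchy–Schwarz inequality, every $p$ satisfies
$$\sum_{t_m\in I}U_{mp}^2\le C\big(L|I|/x\big)^{1/2}\le CL^{3/2}/k .$$
The energy of $f$ on the nodes of $I$ is at least $1/2$. By the triangle inequality, $\|f\|_1\ge c\sqrt k\,L^{-3/4}\ge\sqrt G$, and (10) follows. ∎

### C. Uniformly missing samples: proof of Theorem 1(b)

Let $u$ be the last row of the one-dimensional matrix $U$, truncated as in (11) and normalized. Put
$$b=u^{\otimes j}\otimes\psi_0^{\otimes(d-1-j)},$$
with $b=1$ if $d=1$. This unit-norm signal has at most $CL^jM^{j/3}$ components. Its values are negligible outside a set $\mathcal S$ of at most $(CL\sqrt M)^{d-1-j}$ nodes.

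Let $\Omega_1$ be the set of indices $m_1$ such that $(m_1,m')\in\Omega$ for some $m'\in\mathcal S$. By the union bound, an index belongs to $\Omega_1$ with probability at most
$$q=L^ds/\sqrt M,$$
and two distinct indices with probability at most $q^2$. If $(f,r)$ satisfies (10) for $\Omega_1$, then $(f\otimes b,r\otimes b)$ satisfies it for $\Omega$. When $r=0$, this gives both assertions of part (b). There are four cases, and in each the sparsity obtained is at most $K^*L^{4d+10}$.

*1) $s\le M^{1/12}$.* Take $x=0$ and $G=4L^{2d}\max\{1,s\}^2$. In the window, $\pi_G\ge\frac12\sqrt{G/M}\ge q$. Theorem 2 applies with $r=0$, and the sparsity is at most $CL^{3d+6}M^{j/3}\max\{1,s\}^2$. This argument is also valid for $s<1$.

*2) $M^{1/12}<s\le\sqrt M/L^{d+6}$.* Take
$$G=C_1(L^ds)^{2/5}M^{2/15},$$
and choose $x>0$ with $\Delta(x)=2M/G^2$. Then $G^3L^7\le M$, so the condition on $\Delta(x)$ holds. In the window, $\Delta\le CM/G^2$, and hence $\pi_G\ge cG^{5/2}M^{-5/6}\ge q$ for a large constant $C_1$. Theorem 2 gives the first assertion, with sparsity at most $CGL^{7+j}M^{j/3}$.

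For the second assertion, $r$ has to be replaced by a sparse vector. If $E_p\le R^2-M/G^2$, then (1) and (3) give, for the one-dimensional matrix,
$$U_{mp}^2\le C\big(M^{-1/2}+GM^{-2/3}\big).$$
Indeed, the first term covers $|t_m|\le R/2$. At any other node, both $\lambda_m$ and $\psi_p(t_m)^2$ are $O(M^{-1/6})$. One of them is also $O(G/\sqrt M)$, according to whether $\Delta(t_m)$ exceeds $M/2G^2$ or not.

In addition, $U_{m0}^2\le CM^{-1/2}$. Thus, for these $p$, the quantity $\|A(\psi_p\otimes b)\|_2^2$ has mean one and is a sum over $\Omega$ of terms bounded by $C(1+GM^{-1/6})/s\le C$. Chernoff's bound holds for sampling without replacement [15]. It shows that, with high probability, all these quantities are at most $CL$.

Now use Maurey's empirical method. If $r\ne0$, let $\tilde r$ be the average of $\lceil GL^7\rceil$ independent vectors, each equal to $\|r\|_1\operatorname{sgn}(r_p)\psi_p$ with probability $|r_p|/\|r\|_1$. By (12),
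$$\mathbb E\Big[\|\tilde r-r\|_2^2+\|A((\tilde r-r)\otimes b)\|_2^2\Big]\le\frac{CL\|r\|_1^2}{GL^7}\le CL^{-8}.$$
For some realization, $\mathbf c=(f-\tilde r)\otimes b$ therefore has $\|\mathbf c\|_2\ge1/2$ and $\|A\mathbf c\|_2\le CL^{-4}$. Its sparsity is at most $CGL^{7+j}M^{j/3}$, and we normalize it.

*3) $s>\sqrt M/L^{d+6}$ and $j\le d-2$.* Here
$$K^*\ge(N/M_Q)^{2/3}M^{(j+1)/3}L^{-2(d+6)/5}.\tag{13}$$
The pair $(j+1,s/\sqrt M)$ represents the same $M_A$. Case 1, applied to this pair, gives sparsity at most $CL^{3d+6}M^{(j+1)/3}$.

*4) $s>\sqrt M/L^{d+6}$ and $j=d-1$.* Inequality (13) still holds. Let $J=\min\{M,\lceil(LN/M_Q)^{1/d}\rceil\}$, and consider the box formed by the $J$ largest nodes on each axis. It contains a missing node with probability at least $1-e^{-L}$. The row of $U$ at that node lies in the kernel of $U_\Omega$. By (11), it is negligible outside $L^{d+1}N^{1/3}(N/M_Q)^{2/3}$ positions. Its normalized truncation satisfies (10) with $r=0$. ∎

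## IV. SIGNAL RECONSTRUCTION

For an integer $1\le K\le N$, let
$$T=\{\mathbf c\in\mathbb R^N:\ \|\mathbf c\|_2\le1,\ \|\mathbf c\|_1\le3\sqrt K\}.$$
We show that the available samples retain a fixed part of the energy of every unit vector in $T$.

### A. Fluctuation of the sampled energy

**Lemma 4.** *Let $v_m=v_m'+v_m''$ be at most $N$ vectors in $\mathbb R^N$, with $\|v_m'\|_2\le\eta$ and $\sqrt K\|v_m''\|_\infty\le\eta$. Let $\xi_m$ be independent Bernoulli variables with means $q_m$. If $\sum_mq_m\langle v_m,\mathbf c\rangle^2\le2$ on $T$, then*
$$D=\sup_{\mathbf c\in T}\Big|\sum_m(\xi_m-q_m)\langle v_m,\mathbf c\rangle^2\Big|$$
*satisfies $\mathbb ED\le C(\eta L^2+\eta^2L^4)$.*

*Proof.* Let $\|\mathbf c\|_*=\max_m|\langle v_m,\mathbf c\rangle|$, which is at most $4\eta$ on $T$. Let $H(\delta)$ be the logarithm of the covering number of $T$ at radius $\delta$ in this seminorm.

For the seminorm defined by the $v_m'$, the dual Sudakov inequality [16, §3.3] bounds the entropy of the Euclidean ball by $C\eta^2L/\delta^2$. For the seminorm defined by the $v_m''$, Maurey's lemma [2], [17, Ch. 12] bounds the entropy of the $\ell_1$ ball of radius $3\sqrt K$ by $C\eta^2L^2/\delta^2$. Intersecting the two coverings gives $H(\delta)\le C\eta^2L^2/\delta^2$. The volume bound gives $H(\delta)\le N\log(1+8\eta/\delta)$. Using the latter for $\delta\le\eta/N$, we obtain
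$$\int_0^{4\eta}\sqrt{H(\delta)}\,d\delta\le C\eta L^2 .$$

Symmetrize with independent signs and condition on the $\xi_m$. The resulting process vanishes at $\mathbf c=0$, and is subgaussian for the metric $2\sqrt{D+2}\,\|\mathbf c-\mathbf c'\|_*$. The inequalities of Dudley and Jensen give $\mathbb ED\le C\eta L^2\sqrt{\mathbb ED+2}$, which implies the claim. ∎

### B. Reconstruction above the critical density

**Theorem 3.** *In any fixed dimension $d$, let the nodes be kept independently with probabilities $q_m\ge\min\{1,\pi_G(m)\}$, and let $K\le G/L^{d+9}$. With high probability, every $h\in\mathbb R^N$ satisfies*
$$\|h\|_2\le\frac{\|h\|_1}{3\sqrt K}+\Big(2\sum_{m\text{ kept}}\frac{(Uh)_m^2}{q_m}\Big)^{1/2}.\tag{14}$$

*Proof.* Let $\xi_m$ indicate that node $m$ is kept. Define two matrices,
$$B_{mp}=U_{mp}\mathbf 1\{\theta_m\le G,\ z_{mp}\le G\},\qquad Z_{mp}=U_{mp}\mathbf 1\{\theta_m\le G,\ z_{mp}>G\}.$$
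Thus the outermost rows are discarded, and $Z$ contains the turning-point peaks. For every $m$,
$$(U\mathbf c)_m^2\ge(B\mathbf c)_m^2-2|(B\mathbf c)_m|\,|(Z\mathbf c)_m|.\tag{15}$$
The square of the peak term has been dropped, and will not need to be estimated. By (4) and (9),
$$\frac{\lambda_m}{q_m}\le\frac C{\rho_G(m)}\qquad\text{if }\theta_m\le G\text{ and }q_m<1.\tag{16}$$

*1) The matrix $B$ retains the energy.* If $z_{mp}>G$ or $\theta_m>G$, then $z_{mp}\le(z_{mp}^2+\theta_m^2)/G$. By (4) and (5), every column of $U-B$ has squared norm at most $CL^d/G$. Hence
$$\|(U-B)\mathbf c\|_2^2\le CKL^d/G\le CL^{-9},\qquad\mathbf c\in T.\tag{17}$$

*2) The sampled energy of $B$ concentrates.* Apply Lemma 4 to the rows $v_m=B_m/\sqrt{q_m}$ with $\theta_m\le G$ and $q_m<1$. The other rows cause no fluctuation.

If $X_m^{2/3}>G$, take $v_m'=0$. By (4) and (16),
$$K\|v_m\|_\infty^2\le\frac{CKG/X_m}{G^{3/2}X_m^{-2/3}}\le\frac{CK}G .$$
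If $X_m^{2/3}\le G$, let $v_m'$ contain the $K$ entries of $v_m$ of largest modulus. By (4), (5) and (16),
$$K\|v_m''\|_\infty^2\le\|v_m'\|_2^2\le\sqrt K\,\|v_m\|_4^2\le CL^{d/2}\sqrt{K/G}.$$
We may therefore take $\eta^2=CL^{-9/2}$. The last hypothesis of Lemma 4 follows from (17), so $\mathbb ED\le CL^{-1/4}$. Together with (17), this gives, with high probability,
$$\sum_m\frac{\xi_m}{q_m}(B\mathbf c)_m^2\ge\|\mathbf c\|_2^2-\frac14,\qquad\mathbf c\in T.\tag{18}$$

*3) The peaks cannot cancel this energy.* On $T$ we have $|(B\mathbf c)_m|\le C\sqrt{KG\lambda_m/X_m}$. Expanding $Z\mathbf c$ in columns and using $\|\mathbf c\|_1\le3\sqrt K$, we get
$$\sum_m\frac{\xi_m}{q_m}|(B\mathbf c)_m||(Z\mathbf c)_m|\le C\max_pY_p,$$
where
$$Y_p=K\sqrt G\sum_{m:\ \theta_m\le G<z_{mp}}\frac{\xi_m}{q_m}\,\frac{\lambda_m\sqrt{z_{mp}}}{X_m}.$$
In this sum $\sqrt{z_{mp}}\le G^{-3/2}z_{mp}^2$, so (5) gives $\mathbb EY_p\le CKL^d/G\le CL^{-9}$.

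Also $G<z_{mp}\le X_m^{2/3}$, so $\rho_G(m)=G^{3/2}X_m^{-2/3}$. By (16), every random summand of $Y_p$ is at most
$$\frac{CK\sqrt G\,X_m^{-2/3}}{\rho_G(m)}=\frac{CK}G\le CL^{-9}.$$
Bernstein's inequality gives $\mathbb P(Y_p>1/L)\le e^{-cL^8}$. Thus $\max_pY_p\le1/L$ with high probability.

By (15) and (18), every unit vector in $T$ now satisfies $\sum_m\xi_m(U\mathbf c)_m^2/q_m\ge1/2$. This proves (14) when $\|h\|_1\le3\sqrt K\|h\|_2$. Otherwise, the first term on the right of (14) suffices. ∎

### C. Uniformly missing samples: proof of Theorem 1(a)

Put $G=K^*/L^{d+1}$, and assume $G\ge L^{d+9}$, since otherwise there is nothing to prove. Let
$$\mathcal N=\{m:\pi_G(m)>M_A/2N\}.$$
We first show that $\mathcal N\subseteq\Omega$ with high probability.

*1) $M_A\le N/2$.* Here $G\le L^{-1}M^{j/3}\min\{s^2,s^{2/5}M^{2/15}\}$. Suppose that a node has $i$ coordinates outside $[-R/2,R/2]$. Then $\theta_m\le CM^{i/3}$ and $X_m\ge cM^{i/2}$, so
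$$\sqrt N\,\pi_G(m)\le\begin{cases}CM^{j/3}G^{1/2},&i\le j,\\[2pt] CG^{5/2}M^{-(j+1)/3},&i\ge j+1.\end{cases}$$
Both expressions are at most $CL^{-1/2}M^{j/2}s$. Hence $\mathcal N$ is empty.

*2) $M_A>N/2$.* Here $G\le NM_Q^{-2/3}L^{-d-1}$. By (1), $\pi_G(m)^2\le CGN^{-1/3}n_m^{-2/3}$. Every $m\in\mathcal N$ therefore has
$$n_m\le n_0:=C(N/M_Q)L^{-3(d+1)/2}.$$
Since $n_m$ is a product of $d$ ranks, there are at most $Cn_0L^{d-1}$ such nodes. Each is missing with probability $M_Q/N$, so with high probability none is missing.

Next, let $\Omega'$ contain each node independently with probability $M_A/2N$. With high probability $|\Omega'|\le M_A$, and we can couple the two sets so that $\Omega'\subseteq\Omega$ on this event. Apply Theorem 3 to $\Omega'\cup\mathcal N$, with the largest admissible $K$. Since $1/q_m\le2N/M_A$, we obtain
$$\|h\|_2\le\frac{\|h\|_1}{3\sqrt K}+2\|Ah\|_2\qquad\text{for all }h,$$
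and this remains true for smaller $K$. For $|S|\le K$ it implies
$$\|h_S\|_2\le\frac{\|h_{S^c}\|_1}{2\sqrt K}+3\|Ah\|_2 .$$
This is the $\ell_2$-robust null space property of order $K$, which implies (8) by [17, Thm. 4.22]. ∎

## V. EXAMPLES

The examples are analytical. The sign $\approx$ suppresses powers of $L$.

***Example 1***: Let $d=1$ and $M_A\approx M^{2/3}$. The bound of [3] covers $K\approx1$, whereas the true limit is $K\approx M^{1/5}$. For $M\times M$ images, write $M_A=M^\alpha\le N/2$ and $K^*\asymp M^\beta$. By (7), the graph of $\beta$ against $\alpha$ is the polygon through
$$(1,0),\quad\big(\tfrac{13}{12},\tfrac16\big),\quad\big(\tfrac32,\tfrac13\big),\quad\big(\tfrac{19}{12},\tfrac12\big),\quad\big(2,\tfrac23\big).$$

***Example 2***: Let $d=1$ and $M_A=\lceil M^{7/12}\rceil$, so that reconstruction succeeds up to $K\approx M^{1/6}$. With high probability, some available node has $n_m\asymp LM^{5/12}$, and hence $\lambda_m\asymp L^{-1/3}M^{-11/36}$.

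Apply Lemma 2 to the pulse of width $M^{-1/6}$ at this node. By the Cauchy–Schwarz inequality, $\sum_p\psi_p(t_m)^2\ge cM^{1/6}$ over a set of $O(L^2M^{1/3})$ orders below $M$. For $K\le M^{1/3}$, the $K$ largest squared entries in this row of $A$ therefore sum to at least $cKM^{-1/18}L^{-7/3}$. The restricted isometry property of $A$ thus fails already at $K\approx M^{1/18}$.

***Example 3***: Let $d=1$ and keep the nodes independently with probabilities $\min\{1,\pi_G(m)\}$. The expected number of samples is at most
$$C\sum_m\lambda_m\rho_G(m)\le C\min\big\{\sqrt{GM},\ G^{3/2}M^{1/6}\big\}.$$
For $K=\sqrt M$, Theorem 3 shows that it is enough to *keep* about $M^{3/4}$ samples drawn from this profile. If samples are lost uniformly, Theorem 1 shows that only about $M^{3/4}$ of them may be *missing*.

## VI. CONCLUSION

For uniformly missing Gauss–Hermite samples in any fixed dimension, formula (7) gives the largest sparsity at which all signals can be reconstructed by $\ell_1$ minimization, up to logarithmic factors. No stable algorithm improves on it by more than such factors. The limit is set by the low-order functions at the centre of the grid, the thinning of the nodes at its edge, and the ability of turning-point peaks to cancel isolated samples.

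The exact logarithmic factors, the dependence of the constants on $d$, and the limit for smaller multivariate index sets are not determined here. Theorem 2 also does not cover designs that deliberately keep clusters of neighbouring nodes.

## REFERENCES

[1] M. Brajović, I. Orović, M. Daković, S. Stanković, "Compressive sensing of sparse signals in the Hermite transform basis: Analysis and algorithm for signal reconstruction," arXiv:1511.04582, 2015.

[2] M. Rudelson, R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[3] L. Guo, A. Narayan, T. Zhou, Y. Chen, "Stochastic collocation methods via $\ell_1$ minimization using randomized quadratures," *SIAM J. Sci. Comput.*, vol. 39, 2017; arXiv:1602.00995.

[4] J. D. Jakeman, A. Narayan, T. Zhou, "A generalized sampling and preconditioning scheme for sparse approximation of polynomial chaos expansions," *SIAM J. Sci. Comput.*, vol. 39, 2017; arXiv:1602.06879.

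[5] J. Hampton, A. Doostan, "Compressive sampling of polynomial chaos expansions: Convergence analysis and sampling strategies," *J. Comput. Phys.*, vol. 280, 2015.

[6] N. Burq, S. Dyatlov, R. Ward, M. Zworski, "Weighted eigenfunction estimates with applications to compressed sensing," *SIAM J. Math. Anal.*, vol. 44, 2012.

[7] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

[8] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[9] G. Lecué, S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, 2017.

[10] S. Dirksen, G. Lecué, H. Rauhut, "On the gap between restricted isometry properties and sparse recovery conditions," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

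[12] A. L. Levin, D. S. Lubinsky, "Christoffel functions, orthogonal polynomials, and Nevai's conjecture for Freud weights," *Constr. Approx.*, vol. 8, 1992.

[13] R. Askey, S. Wainger, "Mean convergence of expansions in Laguerre and Hermite series," *Amer. J. Math.*, vol. 87, 1965.

[14] B. Muckenhoupt, "Mean convergence of Hermite and Laguerre series. II," *Trans. Amer. Math. Soc.*, vol. 147, 1970.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[16] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[17] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
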